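# When and How Much Scaling Momentum Correction Helps: A Sharp Threshold for Constant-Parameter MARS under High Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

MARS multiplies the correction term of momentum-based variance reduction (MVR) by a scale $\gamma$. Shulgin et al. (2026) showed that a scale below one improves an upper bound on its complexity when $\kappa=\delta\epsilon/(L\sigma)>1$. Here $L,\sigma,\delta$ are the smoothness, noise and similarity constants, and $\epsilon$ is the target gradient norm. We study the worst-case complexity itself. We consider $\gamma\in[0,1]$, a constant stepsize and momentum tuned independently of the initial gap $\Delta$, a minibatch warm start, and a uniformly sampled output iterate. We let $\Delta\to\infty$ and then $\sigma/\epsilon\to\infty$ with $\kappa$ fixed. In this limit SGD needs $2L\Delta\sigma^2/\epsilon^4$ iterations.

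We prove that MARS improves the constant $2$ **if and only if** $0<\gamma<2/\kappa^2$. Hence, for $\kappa\ge\sqrt2$, an intermediate scale strictly beats both tuned MVR and tuned momentum SGD. The gain is small: for large $\kappa$ the best speed-up is $1+1/(16\kappa^4)+\mathcal O(\kappa^{-5})$, whereas comparing upper bounds suggests a factor $\kappa$. In the same setting, the single-gradient variant of MARS beats SGD for every $\gamma\in(0,1)$ without any similarity assumption. Its best constant lies between $\sqrt3$ and $1.97$.

## 1. Introduction

We consider the stochastic problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f_\xi(x)],\tag{1}$$

where $f$ is smooth and possibly nonconvex. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Stochastic Gradient Descent (SGD) finds one in $(2+o(1))L\Delta\sigma^2/\epsilon^4$ iterations as $\epsilon\to0$, by the analysis of Ghadimi & Lan (2013). We use this as the baseline.

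### 1.1. Variance Reduction and MARS

MVR (Cutkosky & Orabona, 2019) adds a difference of stochastic gradients to the momentum update. MARS (Yuan et al., 2025) scales this difference. We study it in the form given by Shulgin et al. (2026).

---

**Algorithm 1** MARS

1. **Input:** $x_0$, stepsize $\eta>0$, momentum parameter $\beta\in(0,1]$, scale $\gamma\in[0,1]$.
2. Let $g_0$ be the average of $\lceil1/\beta\rceil$ independent stochastic gradients at $x_0$.
3. **For** $t=1,2,\dots$, set $x_t=x_{t-1}-\eta g_{t-1}$, draw a fresh $\xi_t$, and set
$$g_t=(1-\beta)\big(g_{t-1}+\gamma[\nabla f_{\xi_t}(x_t)-\nabla f_{\xi_t}(x_{t-1})]\big)+\beta\nabla f_{\xi_t}(x_t).$$
4. **Output:** $\hat x_T$, uniform on $\{x_0,\dots,x_{T-1}\}$.

---

The scale $\gamma=1$ gives MVR, and $\gamma=0$ gives momentum SGD. Every scale gives plain SGD when $\beta=1$.

**The single-gradient variant.** This variant replaces $\nabla f_{\xi_t}(x_{t-1})$ by the stored vector $\nabla f_{\xi_{t-1}}(x_{t-1})$, or by $g_0$ when $t=1$.

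### 1.2. Limitations of the Existing Theory

Shulgin et al. (2026) prove the complexity bound

$$\mathcal O\left(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}+\frac{\delta_\gamma\Delta\sigma}{\epsilon^3}+\frac{(1-\gamma)L\Delta\sigma^2}{\epsilon^4}\right),\qquad \delta_\gamma^2\le\gamma^2\delta^2+(1-\gamma)^2L^2 .$$

With this estimate of $\delta_\gamma$, the expression is minimized by a scale $\gamma_\star<1$ exactly when

$$\kappa:=\frac{\delta\epsilon}{L\sigma}>1 .$$

For fixed $\kappa>1$, their bound-implied speed-up over MVR tends to $\kappa$ as $\sigma/\epsilon\to\infty$.

A smaller upper bound does not establish that one method is faster than another. Moreover, $\kappa>1$ means that the SGD term $L\Delta\sigma^2/\epsilon^4$ is smaller than the MVR term $\delta\Delta\sigma/\epsilon^3$, and MVR can be tuned to be SGD. To separate the tuned methods, we need a lower bound for MVR and an upper bound for MARS that are accurate in their leading constants.

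## 2. Contributions

Unless stated otherwise, the results concern constant, $\Delta$-independent parameters in the limit of Definition 1: first $\Delta\to\infty$, then $\sigma/\epsilon\to\infty$.

- **A sharp threshold.** MARS has a better worst-case constant than SGD exactly when $0<\gamma\kappa^2<2$ (Theorem 1). For $\kappa\ge\sqrt2$, this separates MARS from every tuning of MVR and of momentum SGD (Corollary 1).

- **The size of the gain.** Explicit hard instances cap the speed-up at $(1+1/(4\kappa^2))^2$. For large $\kappa$, we determine the leading term of the gain as a function of $\gamma$. It peaks at $\gamma=\kappa^{-2}$ (Theorem 2).

- **Beating SGD under smoothness and bounded variance alone.** Single-gradient MARS with $\gamma=1/2$ has constant at most $1.97$, while both endpoint scales have constant exactly $2$. No scale in $[0,1]$ goes below $\sqrt3$ (Theorem 3).

## 3. Related Works

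**Lower bounds.** Drori & Shamir (2020) proved that SGD needs order $\epsilon^{-4}$ iterations. Arjevani et al. (2023) proved the $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds for all algorithms, without and with mean-squared smoothness. Under similarity, Fradin et al. (2026, Theorem 3.2) show that zero-respecting methods cannot beat the better of the SGD and MVR rates by more than a constant. These results do not distinguish the methods compared here.

**Scaled corrections.** The closest work is Shulgin et al. (2026). Chayti & Jaggi (2026) compare explicit leading coefficients of sufficient budgets for MVR with randomly skipped corrections, and they also analyze scaling. Both papers compare upper bounds. Gradient differences as a source of damping go back at least to Alvarez et al. (2002).

**Momentum versus SGD.** Liu et al. (2020) show that momentum matches the rate of SGD. Kidambi et al. (2018) and Ganesh et al. (2023) give negative results on quadratics. Single-gradient MARS is quasi-hyperbolic momentum (Ma & Yarats, 2019) with a warm start. Gitman et al. (2019) found that an intermediate weight lowers its stationary variance on quadratics. We show that this effect survives in the worst case over smooth nonconvex functions. We know of no earlier momentum guarantee on this class that beats the leading constant of tuned SGD.

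**Technique.** Applying smoothness at all time lags is an instance of the multiplier method (Zames & Falb, 1968; Lessard et al., 2016). Our additional ingredient is Lemma 2, which applies smoothness to conditional variances.

## 4. Notations and Assumptions

### 4.1. Notations

We write $q=1-\beta$, $\bar\gamma=1-\gamma$, $m=\sigma^2/\epsilon^2$ and $G_t=\nabla f(x_t)$. The noise of sample $t$ is $N_t(x)=\nabla f_{\xi_t}(x)-\nabla f(x)$, and $N_0(x_0)$ means $g_0-G_0$. The $\sigma$-algebra $\mathcal F_t$ is generated by $g_0,\xi_1,\dots,\xi_t$, so $x_{t+1}$ is $\mathcal F_t$-measurable. We use the dimensionless parameters

$$h=\eta Lm,\qquad r=\frac{\eta L}{\beta},\qquad u=\frac{\gamma qr}{1+\gamma qr}.$$

Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

### 4.2. Assumptions

The dimension is arbitrary.

**Assumption 1** (Smoothness). The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

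**Assumption 2** (Noise). For $t\ge1$ and all $x$, we have $\mathbb EN_t(x)=0$ and $\mathbb E\|N_t(x)\|^2\le\sigma^2$.

**Assumption 3** (Similarity). For $t\ge1$ and all $x,x'$, we have $\mathbb E\|N_t(x)-N_t(x')\|^2\le\delta^2\|x-x'\|^2$. The value $\delta=\infty$ means that this assumption is dropped.

## 5. Worst-Case Speed-up

**Definition 1** (Speed-up). Fix $(\eta,\beta,\gamma)$. Let $T(\Delta)$ be the least $T$ such that $\mathbb E\|\nabla f(\hat x_T)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1–3, with $T(\Delta)=\infty$ if there is none. The *speed-up* of these parameters is

$$\liminf_{\Delta\to\infty}\frac{2L\Delta\sigma^2/\epsilon^4}{T(\Delta)}.$$

Let $S_\gamma(\kappa,m)$ be its supremum over $\eta>0$ and $\beta\in(0,1]$. We write $S_\gamma(\kappa)\ge c$ if the lower limit as $m\to\infty$ is at least $c$. We write $S_\gamma(\kappa)\le c$ if the upper limit is at most $c$. Equalities refer to both limits. The single-gradient analogue is $S^{(1)}_\gamma(\kappa)$.

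A speed-up $S$ corresponds to the leading constant $2/S$. As in Theorem 1 of Shulgin et al. (2026), the tuning may depend on $L,\sigma,\delta,\epsilon$ but not on $\Delta$.

By rescaling, the speed-up depends on these four constants only through $\kappa$ and $m$. **In all lemmas and proofs we take $L=\epsilon=1$**, so that $\sigma^2=m$ and $\delta^2=\kappa^2m$.

The noise enters the update of $g_t$ through $w_0=N_0(x_0)$ and

$$w_t=(\beta+q\gamma)N_t(x_t)-q\gamma N_t(x_{t-1}).\tag{2}$$

For the single-gradient variant, the last noise term is $N_{t-1}(x_{t-1})$.

**Lemma 1.** *On a block of coordinates $y$ where $f$ equals $\frac12\|y\|^2$, started from $y_0=y_{-1}=0$, both variants satisfy*

$$y_{t+1}=(1-\eta\beta)y_t+\mu(y_t-y_{t-1})-\eta w_t,\qquad \mu=q(1-\gamma\eta).\tag{3}$$

*Call the parameters stable if $|\mu|<1$ and $\eta\beta<2(1+\mu)$. The impulse response of (3) is square-summable exactly in this case. The sums of squares of the response and of its increments are then*

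$$V=\frac{\eta(1+\mu)}{\beta(1-\mu)(2+2\mu-\eta\beta)},\qquad H=\frac{2\eta\beta}{1+\mu}V,$$

*and they satisfy*

$$V\beta^2m\ge\frac h2(1-u),\qquad q\gamma^2H\ge\frac{\gamma\eta u}2,\qquad q\gamma^2\eta V\ge\frac{u^2}{2(1-u)}.\tag{4}$$

*Proof.* Substituting the gradient $y$ into Algorithm 1 gives (3). The stability condition and the formulas for $V$ and $H$ are the standard ones for a second-order autoregression. They imply $V\ge\eta/(2\beta(1-\mu))$ and $H\ge\eta^2/(2(1-\mu))$. Now use $1-\mu=\beta+q\gamma\eta=\beta/(1-u)$ and $q\le1$. ∎

**Example 1** (A valley). Let $f(\mathrm x,y)=-s\mathrm x+\frac12y^2$, with additive noise of variance $m$ in $y$. With stable parameters, MARS descends by $\eta s^2$ per iteration in the long run, and its mean squared gradient tends to $s^2+V\beta^2m$. For small $\eta$, the second term is about $\frac h2(1-u)$. Thus the correction lowers the noise floor without slowing the descent.

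The gain in Example 1 has two costs. Noise that depends on position makes the correction noisy. A slope that varies makes the momentum lag. The next section gives the balance.

## 6. Convergence of MARS

**Theorem 1** (Threshold). *Let $0<\kappa<\infty$ and $\gamma\in[0,1]$. If $0<\gamma\kappa^2<2$, then for every $r\in(0,1/8]$,*

$$S_\gamma(\kappa)\ge1+\gamma\Big(1-\frac{\gamma\kappa^2}2\Big)r-(1+\gamma^2\kappa^2)r^2-8r^3,\tag{5}$$

*and in particular $S_\gamma(\kappa)>1$. If $\gamma=0$ or $\gamma\kappa^2\ge2$, then $S_\gamma(\kappa)=1$.*

Whenever the right side of (5) exceeds one, it is achieved by $\eta=\epsilon^2/(L\sigma^2)$ and $\beta=\eta L/r$.

**Theorem 2** (Size of the gain). *For all $0<\kappa<\infty$ and $\gamma\in[0,1]$,*

$$S_\gamma(\kappa)\le\Big(1+\frac1{4\kappa^2}\Big)^2.\tag{6}$$

*As $\kappa\to\infty$, uniformly in $\gamma\in[0,1]$,*

$$S_\gamma(\kappa)=1+\frac{\gamma^2}4\Big(1-\frac{\gamma\kappa^2}2\Big)_+^2+\mathcal O(\kappa^{-5}).\tag{7}$$

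*The upper bounds on the speed-up in Theorems 1 and 2 also hold when the scale varies with $m$ and converges to $\gamma$.*

### 6.1. Advantage of MARS over MVR

**Corollary 1.** *For $\sqrt2\le\kappa<\infty$,*

$$S_0(\kappa)=S_1(\kappa)=1,\qquad S_{1/\kappa^2}(\kappa)\ge1+\frac1{32\kappa^4}.$$

*As $\kappa\to\infty$, the best speed-up over $\gamma\in[0,1]$ is $1+1/(16\kappa^4)+\mathcal O(\kappa^{-5})$. The scale $\gamma=\kappa^{-2}$ attains this expansion.*

*Proof.* The equalities follow from Theorem 1. For the inequality, put $\gamma=\kappa^{-2}$ and $r=1/(8\kappa^2)$ in (5). The gain is at least $(4-\frac32-\frac12)/(64\kappa^4)$. For the last claims, maximize (7). ∎

For $\kappa\ge\sqrt2$, this confirms the qualitative message of Shulgin et al. (2026) as a statement about the tuned algorithms. The quantitative picture differs in three ways.

- The speed-up tends to one as $\kappa$ grows, rather than growing like $\kappa$.
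- For fixed $\kappa>1$, their scale $\gamma_\star$ is of order $m^{-1/2}$. It tends to zero, so it gives no gain in our limit.
- For $\kappa\ge1$, the bound (6) is below $2$. Scaling saves iterations, but not enough to pay for the second gradient evaluation.

### 6.2. The Single-Gradient Variant

**Theorem 3.** *Let $\kappa\in[0,\infty]$. Then:*

1. *$S^{(1)}_0(\kappa)=S^{(1)}_1(\kappa)=1$, and $S^{(1)}_\gamma(\kappa)>1$ for every $\gamma\in(0,1)$.*
2. *$S^{(1)}_{1/2}(\kappa)\ge2/1.97$, and $S^{(1)}_\gamma(\kappa)\le2/\sqrt3$ for every $\gamma\in[0,1]$.*
3. *Fix $L,\Delta,\sigma>0$ and let $\epsilon\to0$, under Assumptions 1 and 2 only. Single-gradient MARS with $\gamma=\frac12$, $\eta=\epsilon^2/(L\sigma^2)$ and $\beta=8\epsilon^2/\sigma^2$ reaches $\mathbb E\|\nabla f(\hat x_T)\|^2\le\epsilon^2$ within $1.97L\Delta\sigma^2/\epsilon^4$ gradient evaluations for all small $\epsilon$. SGD with any constant stepsize and uniform output needs $(2-o(1))L\Delta\sigma^2/\epsilon^4$ evaluations in the worst case.*

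**Proof idea.** Lemma 2 shows that the harmful correlation between the gradient and past noise is largest for the quadratic of Lemma 1. The damping gain of Example 1, which is of order $r$, therefore holds for every smooth function. The lag costs only order $r^2$. The noise of the correction costs order $r$, and comparing it with the damping gain gives the threshold. Appendices A and B prove the guarantees. Appendices C and D prove the lower bounds on complexity.

## 7. Conclusion

For constant parameters in the high-noise limit, we have determined which scales in $[0,1]$ beat SGD in the worst case, and the size of the gain for large $\kappa$. For $\kappa\ge\sqrt2$, the advantage over tuned MVR is real but bounded. An explanation of large practical gains in this regime must use something outside this model, such as preconditioning or further structure of the objective.

We do not settle whether scaling beats tuned MVR when $\kappa<\sqrt2$, or the exact single-gradient constant within $[\sqrt3,1.97]$. Our lower bounds do not cover time-varying parameters or other output rules.

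## A. Descent Lemma for MARS

In this appendix, $\beta<1$ and $r=\eta/\beta\le1/8$. For the single-gradient variant we also assume $\gamma<1$. Only Assumptions 1 and 2 are used.

### A.1. Decomposition of the Estimator

For sequences indexed by $t\ge0$, write $(a,b)=\sum_t\mathbb E\langle a_t,b_t\rangle$ and $\|a\|_2^2=(a,a)$. Let $*$ denote causal convolution, and let $\hat{\mathsf A}(\zeta)=\sum_k\mathsf A_k\zeta^k$. Define

$$\mathsf E_k=\beta q^k,\qquad \mathsf F_k=\gamma\mathbf 1\{k=0\}+\bar\gamma\mathsf E_k .$$

Both kernels are nonnegative and sum to one. For $|\zeta|=1$, direct calculation gives

$$1-\operatorname{Re}\hat{\mathsf E}=\frac{q(1+q)}{2\beta^2}|1-\zeta|^2|\hat{\mathsf E}|^2,\qquad 1-|\hat{\mathsf E}|^2=\frac q{\beta^2}|1-\zeta|^2|\hat{\mathsf E}|^2,\qquad|\hat{\mathsf F}|\ge|\hat{\mathsf E}|.\tag{8}$$

Put $x_t=x_0$ and $G_t=G_0$ for $t<0$. Let $\bar G_t=\sum_{k\ge0}\mathsf E_kG_{t-k}$ and $d=\gamma G+\bar\gamma\bar G$. Unrolling the algorithm gives

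$$g=d+\iota+\mathsf P*n,\tag{9}$$

where $n_0=0$, $\iota_0=w_0$, and the remaining terms are as follows.

| Variant | $\mathsf P$ | $n_t$ for $t\ge1$ | $\iota_t$ for $t\ge1$ | $\chi$ | $\rho$ |
|---|---|---|---|---|---|
| Two-gradient | $\mathsf E$ | $w_t/\beta$ | $q^tw_0$ | $1$ | $1/(1+\gamma r)$ |
| Single-gradient | $\mathsf F$ | $N_t(x_t)$ | $\bar\gamma q^tw_0$ | $\bar\gamma$ | $(1+\gamma^2r)/(1+\gamma r)$ |

In both cases $n$ is a martingale difference sequence, and $\mathsf P_k=\chi\beta q^k$ for $k\ge1$. Also $\|\iota\|_2^2\le m$, and the sequence $d+\iota-\mathsf F*G$ is $\mathcal F_0$-measurable.

Fix $T$. Replace $n_t$ by zero for $t\ge T$, and continue the trajectory forever using (9). This does not change $x_0,\dots,x_T$. Let $\Xi=\|n\|_2^2<\infty$.

Smoothness gives, over any finite horizon,

$$(G,g)-\frac\eta2\|g\|_2^2\le\frac\Delta\eta.\tag{10}$$

Since $G_t-\bar G_t=\sum_{k\ge1}q^k(G_{t-k+1}-G_{t-k})$, we have $\|G-\bar G\|_2\le r\|g\|_2$ over the same horizon. Hence (9) and (10) imply

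$$(1-r-\eta/2)\|g\|_2^2-\|\iota+\mathsf P*n\|_2\|g\|_2\le\Delta/\eta.$$

It follows that $g$ and $G$ are square-summable, and that (10) holds over the infinite horizon.

### A.2. The Quadratic Is Extremal

Define the response $R$ of the quadratic by

$$R_0=0,\qquad R_{k+1}=R_k+\eta g^\circ_k,\qquad g^\circ=\mathsf P-\mathsf F*R.\tag{11}$$

Up to sign, $R$ is the response of (3) to the input $(\beta,0,\dots)$ in the two-gradient case. In the single-gradient case the input is $(\beta+q\gamma,-q\gamma,0,\dots)$. By Lemma 1, respectively,

$$\|R\|_2^2=V\beta^2\qquad\text{or}\qquad\|R\|_2^2=V\beta^2+q\gamma(\beta+q\gamma)H.\tag{12}$$

Identity (12) holds for all stable parameters. In the present range, both cases give $\|R\|_2^2=\frac\eta2(\rho+\mathcal O(\beta))$.

Define the correlations

$$c_k=-\sum_{s\ge1}\mathbb E\langle G_{s+k},n_s\rangle,\qquad e_k=c_k-\Xi R_k\qquad(k\ge1).$$

The same correlations vanish for $k\le0$. For the quadratic, every $e_k$ is zero.

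**Lemma 2.** *We have $0<R_k\le\eta$ for $k\ge1$. If $\Xi>0$, then*

$$\sum_{k\ge1}q^ke_k\le-\frac1{3\Xi}\sum_{k\ge1}\frac{q^k}{R_k}e_k^2 .$$

*Proof.* **Step 1) Weights.** We claim that $R_{k+1}\ge(1-\beta/2)R_k>0$ for $k\ge1$. Indeed, $R_1=\eta\mathsf P_0>0$ and $R_2\ge(1-\eta)R_1$. For $k\ge2$, the sequence obeys (3) without input, and $0\le\mu\le q$. By induction,

$$\frac{R_{k+1}}{R_k}\ge1-r\beta^2-q\frac{\beta/2}{1-\beta/2}\ge1-\frac\beta2 .$$

Positivity and (11) give $R_k\le\eta$. Since $q\le(1-\beta/2)^2$, the weights $\lambda_k=q^k/R_k$ satisfy $\lambda_{k+1}\le(1-\beta/2)\lambda_k$.

**Step 2) Conditional variances.** Write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$ and $D_s=\mathbb E_s-\mathbb E_{s-1}$. Conditional expectation minimizes squared error. Therefore, for $0\le s<t$,

$$\mathbb E\|G_t-\mathbb E_sG_t\|^2\le\mathbb E\|\nabla f(x_t)-\nabla f(\mathbb E_sx_t)\|^2\le\mathbb E\|x_t-\mathbb E_sx_t\|^2 .$$

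By orthogonality of martingale increments, for each $j<t$,

$$\sum_{k=1}^j\mathbb E\|D_{t-k}G_t\|^2\le\sum_{k=1}^j\mathbb E\|D_{t-k}x_t\|^2 .$$

Because $\lambda_k$ is positive and decreasing, summation by parts allows us to insert these weights on both sides.

Regard

$$n=(n_s)_s,\qquad U_k=(-D_sG_{s+k})_s,\qquad X_k=(-D_sx_{s+k})_s\qquad(1\le s<T)$$

as elements of one Hilbert space. Then $c_k=(n,U_k)$. For a sequence $Z$ in this space, let $\|Z\|_\lambda^2=\sum_{k\ge1}\lambda_k\|Z_k\|_2^2$. The increments with $s\ge T$ vanish, so summing over $t$ gives

$$\|U\|_\lambda\le\|X\|_\lambda.\tag{13}$$

The left side is finite because $\sum_k\|U_k\|_2^2\le\|G\|_2^2$.

**Step 3) Comparison with the quadratic.** Applying $D_s$ to (9) yields

$$X_{k+1}=X_k+\eta\big(\mathsf P_kn-(\mathsf F*U)_k\big),\qquad X_0=U_0=0 .$$

Put $Z_k=U_k-R_kn$. By (11), $X_k=R_kn-(\mathsf K*Z)_k$, where $\mathsf K_j=\eta\sum_{i<j}\mathsf F_i\in[0,\eta]$.

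A delay by $j$ steps has operator norm at most $(1-\beta/4)^j$ for $\|\cdot\|_\lambda$. Hence $\|\mathsf K*Z\|_\lambda\le4r\|Z\|_\lambda\le\frac12\|Z\|_\lambda$.

Now square (13) and expand. Using $\lambda_kR_k=q^k$ and $(n,Z_k)=e_k$, we obtain

$$2\big(1+\hat{\mathsf K}(q)\big)\sum_kq^ke_k\le-\frac34\|Z\|_\lambda^2 .$$

The claim follows from $0\le\hat{\mathsf K}(q)\le r\le1/8$ and $e_k^2\le\Xi\|Z_k\|_2^2$. ∎

### A.3. The Descent Inequality

**Lemma 3.** *Let $\theta=1-\bar\gamma r^2$ and $0\le\omega\le1/64$. Then*

$$(\theta-\omega-2\sqrt\beta)\|G\|_2^2+\omega\|g\|_2^2\le\frac\Delta\eta+\frac m{\sqrt\beta}+\Xi\left[\frac\eta2\Big(\theta\rho+\frac{6\bar\gamma r^3}{1-2\omega}+\mathcal O(\beta)\Big)+\omega\|\mathsf P\|_2^2\right].$$

*Proof.* Put $\omega'=\omega+\eta/2$, $\ell=\bar\gamma r^2q(1+q)/2$ and $J=\bar\gamma q\|G_0\|^2/\beta$.

**Step 1) Lag.** For every $k\ge0$,

$$\sum_{t\ge0}\mathbb E\langle G_t,G_t-G_{t-k}\rangle=\frac12\sum_{t\ge0}\mathbb E\|G_t-G_{t-k}\|^2-\frac k2\|G_0\|^2 .$$

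Use $\|G_t-G_{t-k}\|\le\|x_t-x_{t-k}\|$, and average over $k$ with weights $\mathsf E_k$. Parseval's identity and the first formula in (8) give

$$\bar\gamma(G,G-\bar G)\le\ell\|\mathsf E*g\|_2^2-J/2.\tag{14}$$

Jensen's inequality gives $\|d\|_2^2\le\|G\|_2^2+J$.

**Step 2) Separating the noise.** Expand $g$ by (9) and apply (14). This gives

$$(G,g)-\omega'\|g\|_2^2\ge\|G\|_2^2+\frac J2+(G,\iota)-(\ell+\omega')\|d+\iota\|_2^2-\mathcal N,\tag{15}$$

where

$$\mathcal N=\sum_{k\ge1}\Big[\big(1-2\omega'\hat{\mathsf F}(q)\big)\mathsf P_k-2\ell\psi_k\Big]c_k+\Xi\Big(\ell\|\mathsf E*\mathsf P\|_2^2+\omega'\|\mathsf P\|_2^2\Big)$$

and $\psi_k=\sum_i(\mathsf E*\mathsf F)_i(\mathsf E*\mathsf P)_{i+k}$. Here we used $\mathsf P_{i+k}=q^i\mathsf P_k$ for $k\ge1$, and the fact that $\mathcal F_0$-measurable terms are orthogonal to $n$.

Young's inequality gives

$$(G,\iota)\ge-\sqrt\beta\|G\|_2^2-\frac m{4\sqrt\beta},\qquad\|d+\iota\|_2^2\le(1+\sqrt\beta)(\|G\|_2^2+J)+\frac{2m}{\sqrt\beta}.$$

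Since $\ell+\omega'\le1/4$, the right side of (15) is at least

$$(\theta-\omega-2\sqrt\beta)\|G\|_2^2-m/\sqrt\beta-\mathcal N.$$

It remains to bound $\mathcal N$. We may assume $\Xi>0$, and we substitute $c_k=\Xi R_k+e_k$.

**Step 3) The deviation from the quadratic.** The kernel $\mathsf E*\mathsf P$ is bounded by the decreasing sequence $\beta q^k(1+\beta k)$. The same sequence therefore bounds $\psi_k\ge0$, and $\sum_k\psi_k^2/q^k\le5\beta$.

Apply Lemma 2 and then maximize over each $e_k$ separately. The terms containing $e_k$ contribute at most

$$\sum_{k\ge1}\frac{3\Xi\ell^2\psi_k^2R_k}{(1-2\omega')\chi\beta q^k}\le\frac{15\Xi\eta\ell^2}{(1-2\omega')\chi}\le\frac{\eta\Xi}2\Big(\frac{15}4\cdot\frac{\bar\gamma r^3}{1-2\omega}+\mathcal O(\beta)\Big).$$

**Step 4) The quadratic part.** Telescoping $R_k^2$ gives $(R,g^\circ)=-\frac\eta2\|g^\circ\|_2^2$. With (8), this yields

$$(R,\mathsf P)=\|R\|_2^2-\ell\|\mathsf E*g^\circ\|_2^2-\frac\eta2\|g^\circ\|_2^2 .$$

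Expanding a square also gives

$$\|\mathsf E*\mathsf P\|_2^2-2\sum_k\psi_kR_k=\|\mathsf E*g^\circ\|_2^2-\|\mathsf E*\mathsf F*R\|_2^2 .$$

Drop the nonpositive term $-2\omega'\hat{\mathsf F}(q)\Xi(R,\mathsf P)$. Note that $\|\mathsf P\|_2^2-\|g^\circ\|_2^2\le\beta$, because $g^\circ_0=\mathsf P_0$. The remaining part of $\mathcal N/\Xi$ is thus at most

$$(1-\ell)\|R\|_2^2+\ell\big(\|R\|_2^2-\|\mathsf E*\mathsf F*R\|_2^2\big)+\frac{\eta\beta}2+\omega\|\mathsf P\|_2^2 .$$

By (8), $1-|\hat{\mathsf E}\hat{\mathsf F}|^2\le2(1-|\hat{\mathsf E}|^2)$. Moreover, $\mathsf E*g^\circ$ is the difference of the nonnegative sequences $\mathsf E*\mathsf P$ and $\mathsf E*\mathsf F*R$. Hence

$$\|R\|_2^2-\|\mathsf E*\mathsf F*R\|_2^2\le2r^2\|\mathsf E*g^\circ\|_2^2\le2r^2\Big(\frac\beta{1+q}+\|R\|_2^2\Big)\le\frac\eta2\Big(\frac94r+\mathcal O(\beta)\Big).$$

Combine Steps 3 and 4 with (10), (12) and (15). Since $\frac{15}4+\frac94=6$, the lemma follows. ∎

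## B. Convergence Results of MARS

With $\beta=1$, the standard SGD inequality reads

$$(1-\eta/2)\,\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac\Delta{\eta T}+\frac{\eta m}2 .$$

The choice $\eta=1/m$ gives $S_\gamma(\kappa)\ge1$ and $S^{(1)}_\gamma(\kappa)\ge1$ for every $\gamma$.

In the rest of this appendix, $\eta=1/m$ and $\beta=1/(rm)$, with $r$ fixed and $m\to\infty$. We use $T\,\mathbb E\|\nabla f(\hat x_T)\|^2\le\|G\|_2^2$.

### B.1. Proof of (5) and of the Guarantee in (7)

For $t\ge1$ let $v_t=\mathbb E\|N_t(x_t)\|^2$, and let $v_0=\mathbb E\|N_1(x_0)\|^2$. Expanding (2) gives the identity

$$\mathbb E\|w_t\|^2=\beta^2v_t+\beta q\gamma(v_t-v_{t-1})+q\gamma(\beta+q\gamma)\,\mathbb E\|N_t(x_t)-N_t(x_{t-1})\|^2.\tag{16}$$

The middle term telescopes. Assumption 3 therefore gives

$$\Xi\le Tm+\frac m\beta+\gamma(\gamma+\beta)\kappa^2mr^2\|g\|_2^2 .$$

Apply Lemma 3 with $\omega=\gamma^2\kappa^2r^2/2\le1/64$. The coefficient of $\Xi$ is at most $(B+o(1))/(2m)$, where

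$$B=\frac\theta{1+\gamma r}+7r^3+\frac{\gamma^2\kappa^2r}2 .$$

If $B<1$, the term $\omega\|g\|_2^2$ on the left absorbs the corresponding term on the right for large $m$. Thus

$$(\theta-\omega-o(1))\,\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{m\Delta+C_m}T+\frac B2+o(1),$$

where $C_m$ does not depend on $\Delta$ or $T$. It follows that $S_\gamma(\kappa)\ge2(\theta-\omega)-B$. If $B\ge1$, the same inequality follows from $S_\gamma(\kappa)\ge1$.

Finally,

$$2\theta-\frac\theta{1+\gamma r}\ge(1-\bar\gamma r^2)(1+\gamma r-\gamma^2r^2)\ge1+\gamma r-r^2-r^3,$$

which proves (5).

For large $\kappa$ and $0<\gamma\kappa^2<2$, take $r=\frac\gamma2(1-\gamma\kappa^2/2)$ in (5). This proves the guarantee in (7), with error $\mathcal O(\kappa^{-6})$. For the other scales, use $S_\gamma(\kappa)\ge1$. ∎

### B.2. Proof of the Guarantees in Theorem 3

For the single-gradient variant, $\Xi\le Tm$. Lemma 3 with $\omega=0$ gives

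$$(\theta-2\sqrt\beta)\,\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{m\Delta}T+\frac m{\sqrt\beta\,T}+\frac{\theta\rho+6\bar\gamma r^3}2+\mathcal O(\beta).\tag{17}$$

Therefore

$$S^{(1)}_\gamma(\kappa)\ge\theta(2-\rho)-6\bar\gamma r^3=1+\gamma\bar\gamma r-\mathcal O(r^2).$$

For $0<\gamma<1$, this exceeds one when $r$ is small. At $\gamma=1/2$ and $r=1/8$, it equals

$$\frac{127}{128}\cdot\frac{35}{34}-\frac3{512}>1.0155>\frac2{1.97}.$$

In part 3, the normalized gap $\Delta$ is proportional to $m$, so $T$ is proportional to $m^2$. The second term on the right of (17) then vanishes. The initial batch has size $\mathcal O(m)=o(T)$. ∎

## C. Hard Instances

The instances have the form $f(\mathrm x,y)=\varphi(\mathrm x)+\frac12\|y\|^2$, with $\mathrm x\in\mathbb R$, and start at the origin. We use two general facts. First, $T(\Delta)\ge2\Delta\to\infty$, since a quadratic can have $\|G_0\|^2=2\Delta$. Second, parameters with positive speed-up are stable. Otherwise additive noise in $y$ makes $\mathbb E\|y_t\|^2$ diverge. This also holds for the single-gradient variant, since its input filter $\beta+q\gamma(1-\zeta)$ has no zero in the closed unit disc.

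### C.1. A Varying Slope

By the intermediate value theorem, there is $\nu\in(0,1)$ such that

$$\frac1\nu-1=\eta(1-\bar\gamma z),\qquad z=\frac{q(1-\nu)}{1-q\nu}.$$

These quantities satisfy

$$\nu qr=\frac z{(1-z)(1-\bar\gamma z)}.\tag{18}$$

**Lemma 4.** *For every $\tau>0$ and $\Delta>0$, there is a $1$-smooth $\varphi$ with gap $\Delta$ on which noiseless MARS satisfies*

$$\sum_{t<T}\varphi'(\mathrm x_t)^2\ge\frac{(1-\tau)\nu\Delta}{\eta(1-\bar\gamma z^2)}$$

*for all $T$ beyond a threshold that does not depend on $\Delta$.*

*Proof.* Fix a large integer $j$. Let $p_t=\nu^{|t-j|}$ for $t\ge0$, and $p_t=p_0$ for $t<0$. Put $\bar p_t=\sum_k\beta q^kp_{t-k}$, and define

$$\mathrm x_{t+1}=\mathrm x_t+\eta(\gamma p_t+\bar\gamma\bar p_t).$$

Since $p_{t-k}\ge\nu^kp_t$, we have $\bar p_t\ge(1-z)p_t$. Hence

$$\mathrm x_{t+1}-\mathrm x_t\ge(1/\nu-1)p_t\ge|p_{t+1}-p_t| .$$

Let $\varphi'$ interpolate the points $(\mathrm x_t,-p_t)$ linearly, and extend it by constants on both sides. Then $\varphi$ is $1$-smooth, and $(\mathrm x_t)$ is its MARS trajectory. Its gap is at most $\frac\eta\nu\sum_{t\ge0}p_t(\gamma p_t+\bar\gamma\bar p_t)$.

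As $j\to\infty$, the sum $\sum_{t\ge0}p_tp_{t-k}$ tends to $\nu^k\big(k+\frac{1+\nu^2}{1-\nu^2}\big)$. By dominated convergence,

$$\frac{\sum_tp_t\bar p_t}{\sum_tp_t^2}\to(1-z)\Big(1+z\frac{\nu+\nu^2}{1+\nu^2}\Big)\le1-z^2 .$$

Finally, replace $\varphi$ by $A^2\varphi(\cdot/A)$, with $A$ chosen so that the gap is $\Delta$. ∎

### C.2. Noise that Saturates Similarity

**Lemma 5.** *For each $\tau\in(0,1/64)$ there is $\tau'>0$ with the following property. Let the parameters be stable, and let $s,\delta'\ge0$ satisfy*

$$q\gamma^2\delta'^2H\le\frac{31}{32},\qquad\delta'^2(\eta^2s^2+H\beta^2m)\le\tau'm.\tag{19}$$

*For $\varphi(\mathrm x)=-s\mathrm x$, there is a bounded noise field with variance $m$ and similarity at most $\delta'$, on which two-gradient MARS satisfies $\liminf_t\mathbb E\|y_t\|^2\ge(1-\tau)VQ$. Here $Q$ is finite and*

$$Q\ge\beta^2m+(1-\tau)q\gamma^2\delta'^2(\eta^2s^2+HQ).\tag{20}$$

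*If $s=0$, the noise neither depends on $\mathrm x$ nor acts on it.*

*Proof.* **Step 1) Construction.** The noise acts on $D$ coordinates. If $s>0$, these are $\mathrm x$ and $D-1$ coordinates of $y$. If $s=0$, take $D=1$ and use only $y$. Let $a$ be uniform on $\{\pm D^{-1/2}\}^D$, and let $\phi$ be an independent uniform phase. On the noisy coordinates, define

$$N(x)=\sqrt{2m}\;a\cos\big(\delta'\sqrt{D/m}\,\langle a,x\rangle+\phi\big).$$

This is a centered gradient field with variance $m$ everywhere. With $\vartheta=\delta'\sqrt{D/m}\,\langle a,x-x'\rangle$,

$$\mathbb E\|N(x)-N(x')\|^2=2m\,\mathbb E(1-\cos\vartheta)\le\delta'^2\|x-x'\|^2.\tag{21}$$

Let $b_t$ be the step $x_t-x_{t-1}$ on the noisy coordinates. It is a constant vector of length $\eta s$ plus a stable linear filter of the martingale differences $w_j$. For $j\ge1$, all coordinates of $w_j$ have the same magnitude. The total squared gain of the filter is therefore

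$$H_D=\Big(1-\frac1D\Big)H+\frac{\eta^2}{D(1-q^2)}$$

when $s>0$, and $H_D=H$ when $s=0$. The effect of $w_0$ decays geometrically. For $s>0$, choose $D\ge1/\tau$ so large that $|H_D/H-1|\le\tau/2$.

Let $Q=\liminf_t\mathbb E\|w_t\|^2$, which is finite. Orthogonality gives the stated bound on $y_t$, and also

$$\liminf_t\mathbb E\|b_t\|^2\ge(1-\tau/2)(\eta^2s^2+HQ).\tag{22}$$

**Step 2) A higher moment.** For $p\ge2$ and vector-valued martingale differences $Y_j$,

$$\Big\|\sum_jY_j\Big\|_{L^p}^2\le(p-1)\sum_j\|Y_j\|_{L^p}^2\tag{23}$$

(Pinelis, 1994; Rio, 2009). Indeed, the second derivative of $t\mapsto\|X+tY\|_{L^p}^2$ is at most $2(p-1)\|Y\|_{L^p}^2$. Its derivative at zero vanishes when $\mathbb E[Y\mid X]=0$.

Apply (23) to $\vartheta$, and use $\|\sqrt2\sin\phi\|_{L^p}\le2^{1/2-1/p}$. This gives

$$\|N(x)-N(x')\|_{L^p}\le2^{1/2-1/p}\sqrt{p-1}\,\delta'\|x-x'\| .$$

The quantity $M=\limsup_t\|b_t\|_{L^p}$ is finite, because the noise is bounded. A second application of (23) gives

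$$M\le\eta s+\sqrt{(p-1)H_D}\,\Big(\beta\sqrt{2m}+q\gamma\,2^{1/2-1/p}\sqrt{p-1}\,\delta'M\Big).$$

By (19), $q^2\gamma^2\delta'^2H_D<63/64$. Choose an absolute $p\in(2,4]$ with $(p-1)2^{1/2-1/p}\sqrt{63/64}<1$. Then $M^2=\mathcal O(\eta^2s^2+H\beta^2m)$.

**Step 3) Saturation.** We have $2(1-\cos\vartheta)\ge\vartheta^2-|\vartheta|^p$, and $Q\ge\beta^2m$ by (16). Thus (19), (21) and (22) give

$$\liminf_t\mathbb E\|N_t(x_t)-N_t(x_{t-1})\|^2\ge\Big(1-\frac\tau2-\mathcal O(\tau'^{\,p/2-1})\Big)\delta'^2(\eta^2s^2+HQ).$$

Choose $\tau'$ small enough. Identity (16), with $v_t=m$ and $\beta+q\gamma\ge\gamma$, now gives (20). ∎

### C.3. Necessary Conditions for a Speed-up

**Proposition 1.** *Fix $0<\kappa<\infty$ and $S\ge1$. Suppose that two-gradient MARS has speed-up greater than $S$ along a sequence of parameters with $m\to\infty$. Then $\eta\to0$ and $\nu\to1$. Along a subsequence, $(h,u,\gamma,z)$ converges. The limits satisfy $S/2\le h<\infty$, $u<1$, $\Lambda:=\gamma\kappa^2hu/2<1$, and*

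$$\frac S{2h}+\frac1{1-\Lambda}\left[\frac h2(1-u)+\frac{\kappa^2Su^2}{4(1-u)}\right]\le1,\tag{24}$$

$$\frac S{2h(1-\bar\gamma z^2)}+\frac{h(1-u)}{2(1-\Lambda)}\le1.\tag{25}$$

*Proof.* Steps 1 and 2 use only $S\ge1/2$.

**Step 1) Truncating the valley.** Take $s^2=S/(2h)$ in Lemma 5. Flatten the slope, using curvature one, beyond $\mathrm x=\Delta/s-s/2$. The resulting function has gap $\Delta$.

By the hypothesis, $\limsup_{\Delta\to\infty}\eta s^2T(\Delta)/\Delta<1$. On the untruncated function, $\mathrm x_t-\eta st$ is a martingale with bounded increments plus a bounded term. The two runs therefore coincide until $T(\Delta)$, with probability tending to one. The gradients of the untruncated run are uniformly bounded. Hence

$$s^2+(1-\tau)VQ\le1.\tag{26}$$

Taking $\delta'=0$ and $\tau\to0$ gives $s\le1$, $h\ge S/2$ and $V\beta^2m\le1$. By (4), also $h(1-u)\le2$.

**Step 2) The full similarity constant can be used.** Assume for now that $\mu\ge-1/2$, so that $H\le4\eta\beta V$. Fix $\tau$, and let $\delta'$ be the largest value in $[0,\delta]$ satisfying (19). We show that neither constraint is tight for large $m$.

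Suppose the first constraint is tight. Then (20) gives

$$(1-\tau)VQ\ge20\Big(V\beta^2m+\frac VH\eta^2s^2\Big)\ge20\Big(\frac{\min\{h,\beta m\}}4+\frac S{8\beta m}\Big)\ge\frac{20}{16}.$$

This contradicts (26).

Suppose the second constraint is tight along a subsequence. Then (20) and (26) give $q\gamma^2V\le2/(\tau'm)$. On the other hand, (4) and $h(1-u)\le2$ give $q\gamma^2V\ge u^2m/4$. Hence $u\to0$, so $h$ is bounded and $\eta\to0$. But then

$$\frac{\delta'^2}m(\eta^2s^2+H\beta^2m)\le\kappa^2(\eta^2+4\eta)\to0,$$

which contradicts tightness.

Thus $\delta'=\delta$ for large $m$. By (4) and (19), $\Lambda\le31/32$. Substituting (4) and (20) into (26) yields

$$\frac S{2h}+\frac{(1-\tau)^2}{1-(1-\tau)\Lambda}\left[\frac h2(1-u)+\frac{\kappa^2Su^2}{4(1-u)}\right]\le1.\tag{27}$$

In particular, $u$ stays away from one and $h$ is bounded.

**Step 3) Removing the condition on $\mu$.** The same parameters also work on the subclass of $\frac12$-smooth objectives. Rescale this subclass to unit smoothness. This replaces $(\eta,\kappa,S)$ by $(\eta/2,2\kappa,S/2)$, and $\mu$ by $(q+\mu)/2>-1/2$. Step 2 applies there and shows that $h$ is bounded.

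Hence $\eta\to0$, $\nu\to1$, and eventually $\mu\ge0$. Step 2 therefore applies to the original class. Pass to a convergent subsequence in (27), and let $\tau\to0$. This gives (24).

**Step 4) The varying slope.** Combine the function of Lemma 4 with the noise of Lemma 5 for $s=0$ and $\delta'=\delta$. The constraints (19) hold by Step 2. The two coordinates evolve independently, so their squared gradients add. The same limits give (25). ∎

## D. Lower Bounds on the Complexity of MARS

In D.1 and D.2, suppose that the upper limit of the speed-up exceeds some $S>1$, and apply Proposition 1. That proposition allows the scale to vary with $m$.

### D.1. Completion of the Proof of Theorem 1

Suppose $\gamma\kappa^2\ge2$. Then $\kappa^2\ge2$ and $hu\le\Lambda<1$. Inequality (24) gives

$$\frac1{2h}+\frac1{1-hu}\left[\frac h2(1-u)+\frac{u^2}{2(1-u)}\right]<1 .$$

After clearing denominators, this reads

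$$(1-h)^2-hu(1-h)+\frac{hu^2}{1-u}<0 .$$

If $h\ge1$, every term is nonnegative. If $h<1$, the left side is at least $(1-h-hu/2)^2+hu^2(1-h/4)\ge0$. Both cases are contradictions.

Next, apply the arithmetic-geometric mean inequality to (25). It gives

$$S\le(1-\bar\gamma z^2)\frac{1-\Lambda}{1-u}=(1-\bar\gamma z^2)\left[1+\frac u{1-u}\Big(1-\frac{\gamma\kappa^2h}2\Big)\right].\tag{28}$$

If $z<1$, then (18) gives, in the limit,

$$\frac u{1-u}=\frac{\gamma z}{(1-z)(1-\bar\gamma z)}.\tag{29}$$

Suppose $\gamma=0$. Then (28) forces $z<1$, and (29) gives $u=0$. Hence $S\le1$, a contradiction. ∎

### D.2. Completion of the Proof of Theorem 2

Drop the factor $1/(1-\Lambda)$ in (24), and minimize over $h$. This gives

$$\sqrt{S(1-u)}+\frac{\kappa^2Su^2}{4(1-u)}\le1 .$$

Put $b=\sqrt S\,(1-\sqrt{1-u})$. Since $u/\sqrt{1-u}\ge2(1-\sqrt{1-u})$, we obtain

$$\sqrt S\le1+b-\kappa^2b^2\le1+\frac1{4\kappa^2}.$$

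This proves (6).

Now let $\kappa$ be large. Since $S>1$, we have the following estimates.

- The last display gives $b\le\kappa^{-2}$, so $u\le2\kappa^{-2}$.
- Inequality (24) gives $(1-h)^2\le h^2u$, so $h\ge1-2/\kappa$.
- Inequality (28) gives $\gamma\kappa^2h<2$ and $\bar\gamma z^2<u$. Hence $\gamma=\mathcal O(\kappa^{-2})$ and $z=\mathcal O(\kappa^{-1})$.

Let $\pi=\gamma(1-\gamma\kappa^2h/2)\ge0$. By (28) and (29),

$$S\le1-\bar\gamma z^2+\big(1+\mathcal O(\kappa^{-1})\big)\pi z\le1+\big(1+\mathcal O(\kappa^{-1})\big)\frac{\pi^2}4 .$$

Finally, $\pi\le\gamma(1-\gamma\kappa^2/2)_++\mathcal O(\kappa^{-3})$. Together with B.1, this proves (7). ∎

### D.3. Completion of the Proof of Theorem 3

Use additive noise $\pm\sqrt m$ in one coordinate $y$. Its similarity constant is zero, so the instances belong to the class for every $\kappa$. By (4) and (12), the single-gradient variant has

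$$\lim_t\mathbb Ey_t^2\ge\frac h2(1-\bar\gamma u)=\frac h2\varrho(qr),\qquad\varrho(t):=\frac{1+\gamma^2t}{1+\gamma t}.$$

Suppose the parameters have speed-up greater than $S>0$.

**Step 1) Endpoint scales.** If $\gamma\in\{0,1\}$, then $\varrho=1$. The truncated valley gives $S/(2h)+h/2\le1$. Hence $S\le1$.

**Step 2) Interior scales.** Let $0<\gamma<1$ and $c=\sqrt3/2$. We claim that

$$\varrho(\nu qr)\ge c\,(1-\bar\gamma z^2).\tag{30}$$

Put $a=\bar\gamma(1-z)/\gamma$ and $b=(1-z)a$. By (18),

$$\frac{\varrho(\nu qr)}{1-\bar\gamma z^2}=\frac{1+a+a^2+b}{(1+b)(1+2a-b)}.$$

The numerator minus $c$ times the denominator equals

$$\Big(a-\frac{\sqrt3-1}2\Big)^2+b(1-\sqrt3a)+cb^2 .$$

This is nonnegative if $a\le1/\sqrt3$. Otherwise, its minimum over $b$ is

$$(1-c)(1+a)^2-\frac1{4c}\ge\frac13-\frac1{2\sqrt3}>0 .$$

This proves (30).

Note that $\varrho(qr)\ge\nu\varrho(\nu qr)$. With $h'=h(1-\bar\gamma z^2)$, Lemma 4 and (30) give

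$$\frac{\nu S}{2h'}+\frac{c\nu h'}2\le1 .$$

Hence $S\le1/(c\nu^2)$ and $\nu h'\le2/c$. Moreover,

$$1-\nu=\nu\eta(1-\bar\gamma z)\le\nu h'/m\to0 .$$

Therefore $S^{(1)}_\gamma(\kappa)\le2/\sqrt3$.

**Step 3) SGD with a fixed gap.** Here the normalized gap $\Delta$ is proportional to $m$, and $\eta$ may depend on it. If $\eta>1$, then $\mathbb Ey_t^2\ge m$ for all $t\ge1$, so the target is missed for large $m$.

If $\eta\le1$, use the truncated valley with $s^2=\Delta/(\eta T+1/2)$. The iterates stay on the slope, and $\mathbb Ey_t^2\ge\frac{\eta m}2\big(1-(1-\eta)^{2t}\big)$. Meeting the target therefore requires

$$1\ge\frac\Delta{\eta T+1/2}+\frac{\eta m}2-\frac m{2T}\ge\sqrt{\frac{2\Delta m}T}-\frac mT .$$

Since $T\ge2\Delta$, the ratio $m/T$ is bounded. The display then forces $T$ to be at least proportional to $m^2$, so $m/T\to0$. We conclude that $T\ge(2-o(1))\Delta m$. ∎
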